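# The Exact Price of Group Fairness in Polynomial-Time Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection of items is $(\alpha,\beta)$-fair if it takes between an $\alpha$ and a $\beta$ fraction of every group. Yuan and Tang maximize a non-monotone submodular function over fair sets by dropping some quotas, solving the relaxed problem and repairing the solution. We determine how much of the relaxed optimum any efficient algorithm can keep when groups are large. With all quotas dropped, we give the exact answer in closed form for every $(\alpha,\beta)$. For the relaxations that Yuan and Tang use, the best constant is exactly $3/8$, whereas their bounds are at most $1/4$. The lower bounds need only two groups and hold against subexponentially many value queries. Both results extend to a global cardinality constraint.

## 1 Introduction

Submodular functions model diminishing returns. Non-monotone ones arise when an extra item can do harm, as in graph cuts or in summaries that penalize redundancy. Without constraints, half of the maximum of a non-negative submodular function can be obtained in polynomial time [5], and any larger fraction requires exponentially many queries [11].

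When the items represent people, a decision maker may require every group to be selected at a rate between $\alpha$ and $\beta$. Yuan and Tang [17] studied this requirement for non-monotone objectives. They obtain the ratio $\gamma/2$ for $\alpha\le 1/2$ and $\gamma/3$ for $\alpha>1/2$, where $\gamma\le1/2$ is the ratio of an algorithm for matroid constraints. Their proofs compare the output with a benchmark that need not be fair. In the first case it is the best set obeying only the upper quotas, and in the second it is the best set obeying only the lower quotas.

A guarantee of this kind tells the decision maker how much can be lost by imposing the quotas at all. It has two sources of loss: good fair sets may not exist, and they may be hard to find. In [17] the two losses are multiplied. We determine how they actually combine.

### 1.1 Our Contributions

For $z\in[0,1]$, define
$$
h(z)=\begin{cases}\dfrac{4z(1-z)}{(2-z)^2},& z\le 2/3,\\[2mm] 1/2,& z\ge 2/3,\end{cases}
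\qquad\qquad
g(z)=1-\frac{1-z}{1+2\sqrt{z(1-z)}} .
$$

- The best fraction of the **unconstrained optimum** that an efficient fair algorithm can guarantee is
$$\rho(\alpha,\beta)=\min\{\beta(1-\alpha),\ h(\beta),\ h(1-\alpha)\}$$
(Theorem 1). The first term is the limit on existence, and the other two are limits on computation. Thus the optimal unconstrained ratio $1/2$ survives the quotas if and only if $\alpha\le1/3$, $\beta\ge2/3$ and $\beta(1-\alpha)\ge1/2$. If at least half of each group must be selected, half of the optimum always exists, but only $4/9$ can be found.

- Against the optimum under the **upper quotas alone**, the best fraction is $\min\{h(1-\alpha),(1-\alpha)g(\beta)\}$ whenever $\beta\ge1/2$ (Theorem 2).

- Against the benchmarks of [17], both $\gamma/2$ and $\gamma/3$ can be replaced by $3/8$, and neither can be replaced by a larger constant. This holds with or without a global cardinality constraint (Theorems 3 and 4).

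Our guarantees lose an additive $\varepsilon+O(1/N)$, where $N$ is the size of the smallest group. They also hold against the best fair set. Our lower bounds concern the stated benchmarks, and do not limit the ratio against the best fair set.

### 1.2 Additional Related Works

El Halabi et al. [9,10] treat general quotas by the same relax-and-repair method, which gives $(1-\alpha)\gamma$ here. Aggarwal and Du [1] obtain $\gamma>0.464$, and Aggarwal and Lu [2] prove $\gamma<0.471$ for general matroids. Chen et al. [8] characterize the optimal $\gamma$. Hence no better matroid algorithm can bring these product bounds to $3/8$ at $\alpha=1/2$.

The closest algorithmic work is [2]. We take from it the ordering of the items, the vector $w$ of double-greedy marginals, and the use of online gradient ascent [18] in the framework of Pedramfar and Aggarwal [14]. Although [2] concerns down-closed constraints, its argument already gives the algorithmic half of Theorem 1 on the edge $\alpha=0$, and by complementation on the edge $\beta=1$. Our Lemma 5 extends that argument by letting two weight sequences vary and by allowing slack. This lets us move selection probabilities away from both $0$ and $1$ at no further cost.

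Our lower bounds use the hidden bipartition of Feige, Mirrokni and Vondrák [11], an instance of the symmetry gap method [16]. Mixing a cut with a coverage term that other items can switch off goes back to Oveis Gharan and Vondrák [13], with variants in [2,3,15]. Components like ours also serve as test functions in [1, Theorem 3.4]. The function $g$ and the coverage gadget behind it come from the monotone hardness result of Filmus, Schwartz and Smal [12].

## 2 Preliminaries and Problem Statement

Let $f:2^V\to\mathbb R_+$ be submodular and given by a value oracle, with $|V|=n$. Write $f(e\mid S)=f(S\cup\{e\})-f(S)$. The items are partitioned into groups $V_1,\dots,V_m$, and $N=\min_i|V_i|$. The feasible sets of the following problem are called *fair*.

> **P.0** $\quad\max f(S)$ subject to $\lfloor\alpha|V_i|\rfloor\le|S\cap V_i|\le\lfloor\beta|V_i|\rfloor$ for all $i\in[m]$.

We fix rationals $0\le\alpha\le\beta\le1$ with $\alpha<1$ and $\beta>0$. Constants in $O(\cdot)$ may depend on them. We use three benchmarks:

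- $OPT_{\rm free}$ is the maximum of $f$ over all sets;
- $OPT_{\rm up}$ is the maximum under the upper quotas only (problem P.1 of [17]);
- $OPT_{\rm low}$ is the maximum under the lower quotas only (problems P.3 and P.D of [17]).

**Definition 1.** Let $B$ be a benchmark.

- A ratio $\rho$ is *achievable* if, for every $\varepsilon>0$, a randomized polynomial-time algorithm always returns a fair set $S$ and has $\mathbb E f(S)\ge(\rho-\varepsilon-O(1/N))B$.
- It is a *barrier* if, for every $\varepsilon>0$, there are $c>0$ and arbitrarily large ground sets with two groups of size at least $cn$ on which the following holds. Every randomized algorithm that makes at most $e^{cn}$ queries and always returns a fair set has $\mathbb Ef(S)<(\rho+\varepsilon)B$ for some $f$.
- It is the *threshold* if it is both.

In proving achievability we may assume that $N$ exceeds any fixed constant. Running time counts queries, real arithmetic and Euclidean projections onto explicit polytopes, which are convex quadratic programs.

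Let $F(x)=\mathbb E f(R)$ be the multilinear extension, where $R$ contains each item $e$ independently with probability $x_e$. The *rate* of $x\in[0,1]^V$ in group $i$ is $\bar x_i=x(V_i)/|V_i|$. We call $x$ *balanced* if all its rates lie in $[\alpha,\beta]$.

*Complementation* replaces $f$ by the submodular function $f(V\setminus\cdot)$, $x$ by $1-x$, and $(\alpha,\beta)$ by $(1-\beta,1-\alpha)$. It preserves balance. Our barrier proofs use only that the output has rates in $[\alpha-1/N,\beta+1/N]$, so they can be complemented too.

The first two lemmas are standard.

**Lemma 1.** *Let $\theta\in[0,1]$. If $\theta x\le x'\le x$, or if $\theta(1-x)\le 1-x'\le 1-x$, then $F(x')\ge\theta F(x)$.*

*Proof:* By [4, Lemma 2.2], if $\varphi$ is non-negative and submodular and a random set $A$ contains each item with probability at most $1-\theta$, then $\mathbb E\varphi(A)\ge\theta\varphi(\emptyset)$. In the second case, a sample from $x'$ is the union of a sample $R$ from $x$ and such a set $A$ independent of $R$. Take $\varphi=f(R\cup\cdot)$. The first case follows by complementation. $\Box$

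**Lemma 2.** *Suppose $\alpha\le\bar x_i\le\beta_i$ for all $i$, and $\beta_0=\min_i\beta_i>0$. We can efficiently sample $S$ with $\lfloor\alpha|V_i|\rfloor\le|S\cap V_i|\le\lfloor\beta_i|V_i|\rfloor$ for all $i$ and $\mathbb Ef(S)\ge(1-\frac1{\beta_0N})F(x)$.*

*Proof:* In each group whose sum exceeds $\lfloor\beta_i|V_i|\rfloor$, scale $x$ down to that sum. By Lemma 1 this loses at most the stated factor.

Then apply pipage rounding [6]. While a group has two fractional coordinates, shift mass between them at random, with mean zero, so that one becomes integral. As $F$ is convex in such directions, its expectation does not decrease. Round the remaining coordinates independently. Each group sum ends at its floor or its ceiling, and so stays within the integer bounds. $\Box$

We next present the family of instances behind our computational lower bounds. There are two groups, $V_1$ and $V_2=U\cup W$, where $W$ consists of $k$ disjoint pairs. The sizes of $V_1$ and $U$ are fixed multiples of $k$. A *split* puts one item of each pair in $W_1$ and the other in $W_2$.

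For a set $S$, let $s,t,u,v$ be the fractions of $V_1,U,W_1,W_2$ that it contains, and let $\sigma=(u+v)/2$. Choose $\delta\in(0,1]$ and weights $c_0,c_1,c_2\ge0$ with sum $1$. If $U=\emptyset$, we take $c_0=t=0$. Define
$$
q=\frac{(u+v)^2-(|u-v|-\delta)_+^2}{4},
$$
$$
f(S)=c_0(1-s)t+c_1(u+v-2q)+c_2(1-s)(u+v-q).\tag{1}
$$
Whenever $|u-v|\le\delta$, this equals
$$
f_0(S)=c_0(1-s)t+2c_1\sigma(1-\sigma)+c_2(1-s)\sigma(2-\sigma),\tag{2}
$$
which does not depend on the split.

**Lemma 3.** *Both $f$ and $f_0$ are submodular with values in $[0,1]$, and $f(U\cup W_1)\ge1-\delta$.*

*Proof:* Since $f_0$ is the case $\delta=1$, it suffices to treat $f$. The range follows from $uv\le q\le\sigma^2\le\sigma$.

The function $q$ is continuously differentiable, and $\partial_uq$ is the median of $v-\delta/2$, $\sigma$ and $v+\delta/2$. So $\partial_u q$ is nondecreasing in both variables. It lies between $v$ and $\sigma$, hence in $[0,1]$. The same holds for $\partial_vq$, and thus $u+v-q$ is nondecreasing. The partial derivatives of (1) in $s$, $t$ and $u$ are
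$$
-c_0t-c_2(u+v-q),\qquad c_0(1-s),\qquad c_1(1-2\partial_uq)+c_2(1-s)(1-\partial_uq).
$$
These, and symmetrically the derivative in $v$, are nonincreasing in every variable. Each marginal of $f$ is an integral of one of them, so $f$ is submodular. Finally, $q\le\delta/2$ at $(u,v)=(1,0)$. $\Box$

**Lemma 4.** *Let $\mathcal S\subseteq2^V$ not depend on the split. Suppose an algorithm makes at most $e^{\delta^2k/4}$ queries and always returns some $S\in\mathcal S$. If $k$ is large, then for some split, $\mathbb Ef(S)\le\max_{\mathcal S}f_0+\delta$.*

*Proof:* Choose the split uniformly. For a fixed set, $k(u-v)$ is a sum of $k$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, $|u-v|>\delta$ has probability at most $2e^{-\delta^2k/2}$.

Fix the algorithm's random bits and run it on $f_0$. Except with probability $4e^{-\delta^2k/4}\le\delta$, all its queries and its output satisfy $|u-v|\le\delta$. In that event the run on $f$ is identical and $f(S)=f_0(S)$. Otherwise $f(S)\le1$. Now average over the random bits and take the worst split. $\Box$

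## 3 The Price of Group Fairness

*Warm-up: Unlimited Computation.* Let $O$ be an unconstrained optimum, and let $x$ equal $\beta$ on $O$ and $\alpha$ elsewhere. Two applications of Lemma 1 give $F(x)\ge\beta(1-\alpha)f(O)$, and Lemma 2 rounds $x$ to a fair set.

Conversely, take two groups with selection rates $s$ and $t$, and the submodular function $f=(1-s)t$. Then $OPT_{\rm free}=1$, while every fair set has value at most $\beta(1-\alpha)+O(1/N)$. So $\beta(1-\alpha)$ is the exact answer if computation is free. In particular, it is a barrier against $OPT_{\rm free}$.

### 3.1 A common algorithm

Call a polytope $P\subseteq[0,1]^V$ *admissible* if it contains $0$ and all unit vectors, and we can project onto it. The algorithm maintains a guess $p\in P$ of the optimum and converts it into selection probabilities $x$.

**Definition 2.** For $a\in(0,1]$, an *$a$-rule* is an efficiently computable map from $p\in[0,1]^V$ to $x,y\in[0,1]^V$ such that:

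- **(R1)** $ap_e\le x_e(1-y_e)$ and $a(1-p_e)\le(1-x_e)y_e$ for all $e$;
- **(R2)** the items can be numbered $1,\dots,n$ so that $\mu_e=x_ey_e$ and $\lambda_e=(1-x_e)(1-y_e)$ are both nonincreasing in $e$.

Such a numbering is found by sorting on $\mu_e+\lambda_e$. We write $R_{>e}$ and $R_{<e}$ for the items of $R$ after and before $e$. Let
$$M=\max_e\max\{|f(e\mid\emptyset)|,\ |f(e\mid V\setminus\{e\})|\}.$$
This bounds all marginals in absolute value. We assume $M>0$, since otherwise $f$ is constant.

> **Algorithm 1** (input: an admissible $P$, an $a$-rule, and $\varepsilon>0$)
>
> 1. Set $L=\lceil n^4/\varepsilon^2\rceil$, $\eta=1/(M\sqrt L)$ and $p^1=0$.
> 2. For $j=1,\dots,L$:
>    - Apply the rule to $p^j$ to obtain $x^j$ and a numbering as in (R2).
>    - Sample $R$ from $x^j$. For all $e$, set $\hat w^j_e=(1-x^j_e)f(e\mid R_{>e})+x^j_ef(e\mid V_{<e}\cup R_{>e})$.
>    - Let $p^{j+1}$ be the projection of $p^j+\eta\hat w^j$ onto $P$.
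> 3. Return $(p^j,x^j)$ for a uniformly random $j\in[L]$.

**Performance Analysis.** We first compare a single round with an arbitrary point.

**Lemma 5.** *Let $p,x,y$ satisfy (R1) and (R2), and let $R$ be sampled from $x$. Put*
$$d^+_e=\mathbb Ef(e\mid R_{>e}),\qquad d^-_e=\mathbb Ef(e\mid V_{<e}\cup R_{>e}),\qquad w_e=(1-x_e)d^+_e+x_ed^-_e.$$
*Then $F(x)\ge aF(o)-a\langle w,o-p\rangle$ for every $o\in[0,1]^V$.*

*Proof:* It suffices to treat $o=\mathbf 1_O$, since we can then average over $O$ sampled from $o$. We construct a random set $Z$ that equals $O$ with probability at least $a$.

By (R2), the intervals $I_e=[\mu_e,1-\lambda_e)$ satisfy $I_1\subseteq\dots\subseteq I_n$. Their lengths are
$$|I_e|=x_e(1-y_e)+(1-x_e)y_e\ge a.$$
Fix an interval $J\subseteq I_1$ of length $a$. For each $e$, fix a set $H_e\subseteq I_e\setminus J$ of measure $x_e(1-y_e)-ap_e$. This is possible because the two inequalities in (R1) say exactly that this number lies in $[0,|I_e|-a]$.

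Draw $\xi$ uniformly from $[0,1)$. Put $e$ in $Z$ if $\xi<\mu_e$, or if $\xi\in H_e$, or if $\xi\in J$ and $e\in O$. When $\xi\in J$ we have $Z=O$. As $f\ge0$, it follows that $\mathbb Ef(Z)\ge af(O)$.

Change the coordinates of $x$ to those of $\mathbf 1_Z$ in the order $1,\dots,n$. By multilinearity,
$$
f(Z)-F(x)=\sum_e(\mathbf 1_Z(e)-x_e)D_e,\qquad D_e=\mathbb E_Rf(e\mid Z_{<e}\cup R_{>e}).\tag{3}
$$
Submodularity gives $d_e^-\le D_e\le d_e^+$. If $\xi<\mu_e$, then all of $1,\dots,e$ lie in $Z$ by (R2), so $D_e=d_e^-$. If $\xi\ge1-\lambda_e$, then none of them does, so $D_e=d_e^+$. With $\Delta_e=a(o_e-p_e)$, the term of $e$ in (3) is therefore bounded as follows.

| Event | Probability | Upper bound on the term |
|---|---|---|
| $\xi<\mu_e$ | $x_ey_e$ | $(1-x_e)d_e^-$ |
| $\xi\in I_e,\ e\notin Z$ | $(1-x_e)y_e-\Delta_e$ | $-x_ed_e^-$ |
| $\xi\in I_e,\ e\in Z$ | $x_e(1-y_e)+\Delta_e$ | $(1-x_e)d_e^+$ |
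| $\xi\ge1-\lambda_e$ | $(1-x_e)(1-y_e)$ | $-x_ed_e^+$ |

The first two rows contribute $\Delta_ex_ed_e^-$ in expectation, and the last two contribute $\Delta_e(1-x_e)d_e^+$. Hence $af(O)-F(x)\le\sum_e\Delta_ew_e$. $\Box$

**Lemma 6.** *The output $(p,x)$ of Algorithm 1 satisfies $\mathbb EF(x)\ge(a-\varepsilon)\max_PF$.*

*Proof:* Let $o$ maximize $F$ on $P$. Projection does not increase the distance to $o$, so
$$\|p^{j+1}-o\|^2\le\|p^j-o\|^2-2\eta\langle\hat w^j,o-p^j\rangle+\eta^2nM^2.$$
Summing over $j$ gives
$$\sum_j\langle\hat w^j,o-p^j\rangle\le \frac n{2\eta}+\frac{\eta LnM^2}2=nM\sqrt L.$$
Given the earlier rounds, the mean of $\hat w^j$ is the vector $w$ of Lemma 5. Thus $\mathbb EF(x)\ge aF(o)-\varepsilon M/n$. Finally, $M\le OPT_{\rm free}\le nF(o)$, because $f$ is subadditive and $P$ contains $0$ and the unit vectors. $\Box$

Two of our rules rely on the following calculation. If $z=b+ap$ with $p\in[0,1]$, then
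$$
b(1-z)-a(1-p)z=b(1-a-b)-a^2p(1-p)\ \ge\ b(1-a-b)-a^2/4.\tag{4}
$$

### 3.2 The case when the benchmark obeys no quotas

We begin with the lower bound.

**Lemma 7.** *Both $h(1-\alpha)$ and $h(\beta)$ are barriers against $OPT_{\rm free}$. If $\beta\ge1/2$, then $h(1-\alpha)$ is also a barrier against $OPT_{\rm up}$.*

*Proof:* Use (1) with $U=\emptyset$. If $\alpha\le1/3$, take $c_1=1$. Then $f_0\le1/2=h(1-\alpha)$. If $\alpha>1/3$, take
$$c_1=\frac{(1-\alpha)^2}{\alpha(1+\alpha)},\qquad c_2=\frac{3\alpha-1}{\alpha(1+\alpha)}.$$
These weights are non-negative and sum to $1$. A fair set has $s\ge\alpha-1/N$, and (2) is nonincreasing in $s$. At $s=\alpha$, it equals
$$
\frac{4(1-\alpha)}{1+\alpha}\,\sigma-\frac{1-\alpha}{\alpha}\,\sigma^2
=\frac{4\alpha(1-\alpha)}{(1+\alpha)^2}-\frac{1-\alpha}{\alpha}\Big(\sigma-\frac{2\alpha}{1+\alpha}\Big)^2\le h(1-\alpha).
$$
In both cases Lemma 4 limits the algorithm to $h(1-\alpha)+\delta+O(1/N)$, while $f(W_1)\ge1-\delta$. Taking $\delta$ small gives the barrier $h(1-\alpha)$. The set $W_1$ obeys the upper quotas when $\beta\ge1/2$. Complementation gives the barrier $h(\beta)$. $\Box$

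We now design a matching rule. The value $\rho(\alpha,\beta)$ is invariant under complementation, so we may assume $\alpha+\beta\ge1$. Let
$$a=\rho(\alpha,\beta),\qquad b=\frac{a\alpha}{1-\alpha}.$$
Since $a\le\beta(1-\alpha)$, we have $b\le\alpha\beta$ and $a+b\le\beta$. The rule treats each item separately.

1. Set $z_e=ap_e+\max\{(1-a)/2,\ b\}$, which lies in $(0,1]$.
2. Let $x_e$ be the point of $[\alpha,\beta]$ nearest to $z_e$.
3. Set $y_e=\max\{1-x_e,\ b/x_e\}$.

Here $x_e>0$ and $x_e\ge\alpha\ge b$, so $y_e\in[0,1]$.

**Lemma 8.** *This is an $a$-rule.*

*Proof:* We omit the subscript $e$. We have $\mu=\max\{x(1-x),b\}$. Also $\lambda\le x(1-x)$, with equality if $x(1-x)\ge b$. Hence $\mu=\max\{\lambda,b\}$, and sorting by $\lambda$ gives (R2).

Condition (R1) reads $\phi(x)\ge ap$ and $\psi(x)\ge a(1-p)$, where
$$\phi(x)=\min\{x^2,\ x-b\},\qquad\psi(x)=\max\{(1-x)^2,\ b(1-x)/x\}.$$
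On $(0,1]$, $\phi$ is nondecreasing and $\psi$ is nonincreasing. We first check both inequalities at $z$.

Clearly $z-b\ge ap$. By the AM–GM inequality and $a\le1/2$,
$$z^2\ge\Big(ap+\frac{1-a}2\Big)^2\ge2(1-a)ap\ge ap.$$
So $\phi(z)\ge ap$.

If $b\le(1-a)/2$, then $1-z=a(1-p)+(1-a)/2$, and the same calculation gives $(1-z)^2\ge a(1-p)$. If $b>(1-a)/2$, then $2a\alpha>(1-a)(1-\alpha)\ge a(1-\alpha)$, so $\alpha>1/3$. Therefore $a\le h(1-\alpha)=4\alpha(1-\alpha)/(1+\alpha)^2$, and
$$
b(1-a-b)=\frac{a\alpha}{1-\alpha}\Big(1-\frac a{1-\alpha}\Big)\ge\frac{a\,\alpha(1-\alpha)}{(1+\alpha)^2}\ge\frac{a^2}4 .
$$
Now (4) gives $b(1-z)/z\ge a(1-p)$. In both cases $\psi(z)\ge a(1-p)$.

It remains to treat $x\ne z$.

- If $z<\alpha=x$, then $\phi(\alpha)\ge\phi(z)$ and $\psi(\alpha)\ge b(1-\alpha)/\alpha=a$.
- If $z>\beta=x$, then $\psi(\beta)\ge\psi(z)$. Moreover $\phi(\beta)\ge\beta(1-\alpha)\ge a$, because $\beta\ge1-\alpha$ and $b\le\alpha\beta$. $\Box$

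Run Algorithm 1 with this rule and $P=[0,1]^V$, and round by Lemma 2. Lemma 6 shows that $\rho(\alpha,\beta)$ is achievable. The warm-up and Lemma 7 show that it is a barrier. This proves our main theorem.

**Theorem 1.** *The threshold against $OPT_{\rm free}$ is $\min\{\beta(1-\alpha),\ h(\beta),\ h(1-\alpha)\}$.*

The groups are used only in the rounding. Sampling independently from $x$ instead gives the same ratio and selects every individual item with probability in $[\alpha,\beta]$, without access to any sensitive attribute.

### 3.3 The case when the benchmark obeys one-sided quotas

For $z\in[0,1]$, let $r_z=\sqrt z/(\sqrt z+\sqrt{1-z})$. Direct substitution gives
$$
r_z^2+2r_z(1-r_z)z=z,\qquad g(z)=r_z(2-r_z).\tag{5}
$$

**Lemma 9.** *If $\beta\ge1/2$, then $(1-\alpha)g(\beta)$ is a barrier against $OPT_{\rm up}$.*

*Proof:* For $\beta=1$ this follows from Lemma 7, since $g(1)=1$ and $h(z)\le z$.

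Otherwise let $r=r_\beta$, and let $U$ be a fraction $\tau=2\beta-1$ of $V_2$. Then $U\cup W_1$ has rate exactly $\beta$ in $V_2$, so $OPT_{\rm up}\ge1-\delta$. Take $c_1=0$, $c_0=2(1-r)\tau/C$ and $c_2=(1-\tau)/C$, where $C$ makes the weights sum to $1$. Since $\sigma(2-\sigma)\le r^2+2(1-r)\sigma$,
$$
c_0t+c_2\sigma(2-\sigma)\le c_2r^2+\frac{2(1-r)}C\big(\tau t+(1-\tau)\sigma\big).\tag{6}
$$
The last bracket is the rate of the set in $V_2$.

At $(t,\sigma)=(r(2-r),r)$, inequality (6) is tight and its left side is $g(\beta)$. By (5), the bracket there equals $r+\tau r(1-r)=\beta$. So the right side of (6) equals $g(\beta)$ at rate $\beta$, and it increases linearly with the rate.

By (2), fair sets therefore have $f_0\le(1-\alpha)g(\beta)+O(1/N)$. Apply Lemma 4 with $\delta$ small. $\Box$

The matching algorithm meets the lower quotas in two stages. The first uses the slack in (R1) and costs nothing. The second is the random repair of [17] in fractional form. Given $r\in(0,1)$ and an admissible $P$, put $a=2r(1-r)$ and $\alpha_1=\min\{\alpha,\ r/(2-r)\}$.

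> **Algorithm 2**
>
> 1. Define a rule as follows. Set $z_e=r^2+ap_e$. In groups with $\bar z_i\ge\alpha_1$, set $x_e=z_e$. In every other group, set $x_e=z_e+\theta_i(\alpha_1-z_e)_+$, with $\theta_i\in[0,1]$ chosen so that $\bar x_i=\alpha_1$. Set $y_e=r^2/x_e$.
> 2. Run Algorithm 1 with this rule to obtain $(p,x)$.
> 3. In each group with $\bar x_i<\alpha$, multiply $1-x$ by $(1-\alpha)/(1-\bar x_i)$. Call the resulting vector $x'$, and return $(p,x')$.

**Performance Analysis.**

**Lemma 10.** *The output satisfies $\bar x'_i=\max\{\alpha,\ r^2+a\bar p_i\}$ for all $i$, and*
$$\mathbb EF(x')\ge\big(\min\{2r(1-r),\ (1-\alpha)r(2-r)\}-\varepsilon\big)\max_PF.$$

*Proof:* The rates are immediate from the construction. We check that step 1 defines an $a$-rule. We have $r^2\le x_e\le1$, and (R2) holds because $x_ey_e$ is constant. Also $x_e(1-y_e)=x_e-r^2\ge ap_e$.

It remains to show $r^2(1-x_e)/x_e\ge a(1-p_e)$. If $x_e=z_e$, this is (4) with $b=r^2$, because $r^2(1-a-r^2)=a^2/4$. Otherwise $x_e\le r/(2-r)$, and the left side is at least $2r(1-r)=a$.

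Thus Lemma 6 applies. By Lemma 1, step 3 keeps at least a fraction
$$\frac{1-\alpha}{1-\alpha_1}=\min\Big\{1,\ \frac{(1-\alpha)(2-r)}{2(1-r)}\Big\}$$
of the value. Multiplying by $a-\varepsilon$ gives the claim. $\Box$

Let $P_\beta=\{p\in[0,1]^V:\bar p_i\le\beta\text{ for all }i\}$. It is admissible when $\beta N\ge1$, and $\max_{P_\beta}F\ge OPT_{\rm up}$.

**Theorem 2.** *If $\beta\ge1/2$, the threshold against $OPT_{\rm up}$ is $\min\{h(1-\alpha),\ (1-\alpha)g(\beta)\}$.*

*Proof:* Lemmas 7 and 9 give the barrier. Let $r^*=\max\{1/2,\ 2\alpha/(1+\alpha)\}$, and run Algorithm 2 on $P_\beta$ with $r=\min\{r^*,r_\beta\}$. The expression $r^2+2r(1-r)\beta$ is nondecreasing in $r$, so (5) shows that $x'$ is balanced.

If $r=r^*$, the minimum in Lemma 10 equals $h(1-\alpha)$. Otherwise $1/2\le r=r_\beta<2\alpha/(1+\alpha)$. Then $(1-\alpha)(2-r)<2(1-r)$, and the minimum equals $(1-\alpha)g(\beta)$. In either case, round by Lemma 2. $\Box$

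We next obtain a bound that also covers small $\beta$.

**Lemma 11.** *Let $\alpha\le1/2$, and let $P$ be admissible. We can efficiently compute random $p\in P$ and $x'$ with $\alpha\le\bar x'_i\le\max\{\alpha,\bar p_i\}$ for all $i$ and $\mathbb EF(x')\ge(3/8-\varepsilon)\max_PF$.*

*Proof:* Suppose $\alpha\ge1/10$. Run Algorithm 2 with $r=r_\alpha\in[1/4,1/2]$. By (5), $r^2+a\bar p_i=(1-a)\alpha+a\bar p_i$, which gives the claim on rates.

We have $2r(1-r)\ge3/8$. With $\omega=1-r\in[1/2,3/4]$, the other term in Lemma 10 is $\omega^2(1-\omega^2)/(2\omega^2-2\omega+1)$. It is at least $3/8$, because
$$8\omega^2(1-\omega^2)-3(2\omega^2-2\omega+1)=(2\omega-1)\big(3-2\omega^2(2\omega+1)\big)$$
and $2\omega^2(2\omega+1)\le45/16<3$.

Suppose $\alpha<1/10$. We use the map $x_e=p_e/(1+p_e)$ of [2], with $y_e=1-\frac49(1+p_e)$. Then $\lambda_e=\frac49$ is constant and $x_e(1-y_e)=\frac49p_e$. Since $(1+p_e)(2-p_e)\le\frac94$,
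$$(1-x_e)y_e=\frac1{1+p_e}-\frac49\ge\frac49(1-p_e).$$
So this is a $\frac49$-rule with $x\le p$. Run Algorithm 1, followed by step 3 of Algorithm 2. By Lemma 1 that step keeps a fraction at least $1-\alpha$, and $\frac49\cdot\frac9{10}>\frac38$. $\Box$

**Theorem 3.** *The ratio $3/8$ is achievable against $OPT_{\rm up}$ whenever $\alpha\le1/2$, and against $OPT_{\rm low}$ whenever $\alpha>1/2$. Neither statement holds with a larger constant.*

*Proof:* For $\alpha\le1/2$, apply Lemma 11 to $P_\beta$ and round. By Theorem 2, the threshold at $\alpha=\beta=1/2$ is $\min\{4/9,3/8\}=3/8$.

For $\alpha>1/2$, complement the instance. The new parameters satisfy $1-\beta\le1-\alpha<1/2$. The complement of a set obeying the lower quotas has rates at most $1-\alpha+1/N$. Scaling its indicator vector by $1-\frac1{(1-\alpha)N}$ puts it in $P_{1-\alpha}$, and by Lemma 1 loses only an $O(1/N)$ fraction of its value. Apply Lemma 11 to $P_{1-\alpha}$, complement back and round.

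For the last lower bound, let $\alpha=\beta>1/2$ and $\pi=1-\alpha$. In the complemented instance, use (1) with $U=\emptyset$ and $c_2=1$. Outputs have $f_0\le(1-\pi)\pi(2-\pi)+O(1/N)$. A $2\pi$ fraction of $W_1$ has rate $\pi$ in $V_2$, so its complement obeys the original lower quotas. Its value is at least $2\pi(1-\delta)$, by concavity of (1) in $u$. Lemma 4 now gives the barrier
$$\frac{(1-\pi)(2-\pi)}2=\frac{\alpha(1+\alpha)}2,$$
which tends to $3/8$ as $\alpha\downarrow1/2$. $\Box$

## 4 Extension: Adding a Global Cardinality Constraint

We now also require the output to satisfy $|S|\le K$, where $K\ge\sum_i\lfloor\alpha|V_i|\rfloor$. For $\alpha>1/2$, the benchmark in [17] is still $OPT_{\rm low}$. For $\alpha\le1/2$, it is the optimum $OPT_{\rm ext}$ of the following problem, whose feasible sets are those that can be extended to a solution [7,9].

> **P.B** $\quad\max f(S)$ subject to $|S\cap V_i|\le\lfloor\beta|V_i|\rfloor$ for all $i$, and $\sum_i\max\{\lfloor\alpha|V_i|\rfloor,|S\cap V_i|\}\le K$.

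When $\alpha=0$ nothing is relaxed and the constraint is an ordinary matroid, so the next theorem omits that case.

**Theorem 4.** *Under the constraint $|S|\le K$, the ratio $3/8$ is achievable against $OPT_{\rm ext}$ whenever $0<\alpha\le1/2$, and against $OPT_{\rm low}$ whenever $\alpha>1/2$. Neither statement holds with a larger constant.*

*Proof:* Let $0<\alpha\le1/2$, and define $P$ by replacing $|S\cap V_i|$ with $p(V_i)$ in P.B. This polytope has a polynomial-size description with one auxiliary variable per group, and it is admissible when $\alpha N\ge1$. Apply Lemma 11, and then Lemma 2 with $\beta_i=\max\{\alpha,\bar p_i\}$. The result satisfies
$$\lfloor\alpha|V_i|\rfloor\le|S\cap V_i|\le\max\{\lfloor\alpha|V_i|\rfloor,\ p(V_i)\}.$$
Since $p\in P$, the set $S$ is fair and $|S|\le K$.

For $\alpha>1/2$, use Theorem 3 with parameters $(\alpha,\alpha)$. Its output has exactly $\sum_i\lfloor\alpha|V_i|\rfloor\le K$ items.

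Both lower bounds follow from Theorem 3 with $K=n$. $\Box$

**Theorem 5.** *Fix a rational $\kappa>0$ with $\alpha\le\kappa\le1$. Under the constraint $|S|\le\kappa n$, the threshold against $OPT_{\rm free}$ is $\rho(\alpha,\min\{\beta,\kappa\})$.*

*Proof:* If $\kappa\ge\beta$, the new constraint is redundant. Let $\kappa<\beta$. Every $(\alpha,\kappa)$-fair set is feasible, so Theorem 1 gives achievability.

Each of the barriers $\kappa(1-\alpha)$, $h(1-\alpha)$ and $h(\kappa)$ uses the upper quota of at most one group. None of them restricts the relative sizes of the two groups. Let that group hold a $1-\delta$ fraction of $V$. The global constraint then bounds its rate by $\kappa/(1-\delta)$, so the same proofs apply with an additional error $O(\delta)$. $\Box$

## 5 Conclusion

We determined the fraction of the unconstrained optimum that efficient fair selection can retain, for all proportional quotas on large groups. We also showed that $3/8$ is the exact limit of uniform guarantees measured against the relaxations of Yuan and Tang. Two questions remain open: the threshold against $OPT_{\rm up}$ for each $\beta<1/2$, and the exact effect of small groups on these thresholds.

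## References

1. Aggarwal, V., Du, D.: A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072 (2026)
2. Aggarwal, V., Lu, Y.: Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545 (2026)
3. Bodek, K., Feldman, M.: Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case. arXiv:2204.03412 (2022)
4. Buchbinder, N., Feldman, M., Naor, J., Schwartz, R.: Submodular maximization with cardinality constraints. In: SODA (2014)
5. Buchbinder, N., Feldman, M., Naor, J., Schwartz, R.: A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput. 44(5) (2015)
6. Calinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. 40(6) (2011)
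7. Celis, L.E., Huang, L., Vishnoi, N.K.: Multiwinner voting with fairness constraints. In: IJCAI (2018)
8. Chen, S., Gao, Y., Lin, K., Sun, X., Zhang, J.: The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790
9. El Halabi, M., Mitrović, S., Norouzi-Fard, A., Tardos, J., Tarnawski, J.: Fairness in streaming submodular maximization: Algorithms and hardness. In: NeurIPS (2020)
10. El Halabi, M., Tarnawski, J., Norouzi-Fard, A., Vuong, T.-D.: Fairness in submodular maximization over a matroid constraint. In: AISTATS (2024)
11. Feige, U., Mirrokni, V.S., Vondrák, J.: Maximizing non-monotone submodular functions. SIAM J. Comput. 40(4) (2011)
12. Filmus, Y., Schwartz, R., Smal, A.V.: Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553 (2024)
13. Oveis Gharan, S., Vondrák, J.: Submodular maximization by simulated annealing. In: SODA (2011)
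14. Pedramfar, M., Aggarwal, V.: From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In: NeurIPS (2024)
15. Qi, B.: On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874 (2022)
16. Vondrák, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. 42(1) (2013)
17. Yuan, J., Tang, S.: Group fairness in non-monotone submodular maximization. arXiv:2302.01546 (2023)
18. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)
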